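\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{The Exact Information Loss of LMMSE Guidance for Destination-Constrained Dynamic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditioning a stochastic system on a nonlinear terminal constraint $H(X_T)=b$ adds a drift that is rarely computable. A practical substitute is the linear minimum mean-square error (LMMSE) drift, built from the conditional mean and covariance of $H(X_T)$. This paper determines exactly how much the substitution loses. Consider any It\^o system with a strong solution and any measurable, square-integrable constraint whose conditional covariance is nonsingular before time $T$. Define the loss as the Kullback--Leibler divergence between the exact and LMMSE path laws, averaged over the unconstrained distribution of $b$. We prove that the loss plus the non-Gaussianity of that distribution equals one quarter of the expected relative quadratic variation of the conditional covariance. No ellipticity, smoothness or transition density is assumed. Any other drift that is affine in $b$ pays an explicit additional term. When the quadratic variation is almost surely finite, an auxiliary Kalman filter supplies a weight that turns the LMMSE law into the exact law for almost every $b$. For real-analytic systems satisfying growth, accessibility and density assumptions, a rank condition decides between two alternatives: either this correction works, or every affine drift gives a law singular to the exact law for almost every $b$. For independent chains of integrators with one polynomial constraint, the loss is bounded in terms of the degree and the chain length alone, in every dimension. With two constraints of degree at most two, it can be infinite.
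\end{abstract}

\begin{IEEEkeywords}
Destination constraints, Doob's $h$-transform, LMMSE approximation, Kullback--Leibler divergence, degenerate diffusions.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Knowing where an object is heading changes how its motion should be modeled. If the dynamics and the terminal constraint are linear and the noise is Gaussian, the conditioned motion has a closed form. This underlies bridging distributions \cite{Ahmad}, Gaussian conditionally Markov models \cite{Rezaie} and linear destination-constrained systems \cite{Xu}.

Hu \emph{et al.} \cite{Hu} recently used Doob's $h$-transform to impose a nonlinear constraint $H(X_T)=b$ on a stochastic differential equation (SDE); see also \cite{Baudoin,Aydin}. The added drift involves the conditional density of $Y=H(X_T)$, which is seldom available. For linear dynamics, one of their two algorithms therefore replaces it by a linear minimum mean-square error (LMMSE) approximation, with moments computed by cubature \cite{CKF}. They illustrate the algorithm numerically but give no error bound. It remains open how much of the conditioned model survives the approximation.

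Similar approximations are widely used. They include the bridge proposals of Delyon and Hu \cite{DH} and Marchand \cite{Marchand}, guided proposals \cite{SMZ,BMS}, bridges based on local linearization \cite{Whitaker}, and moment-matching guidance for generative models \cite{Boys}. For linear constraints, \cite{DH,Marchand,SMZ,BMS} give sufficient conditions under which reweighting recovers the exact law, and \cite{Meulen} treats a bearing constraint. For sub-Riemannian systems, \cite{Grong} resorts to a learned drift. These results do not evaluate the Kullback--Leibler (KL) divergence between the two laws. Girsanov's theorem does express that divergence (see, e.g., \cite{Sharrock}), but in terms of the exact drift, which is the unknown.

Exact relations between information and mean-square error are classical \cite{Duncan,Weissman}. In particular, half the energy of the exact drift is a mutual information \cite{ADI}, and relative entropy with respect to a Gaussian law is a minimal drift energy \cite{Lehec}. The work closest to ours in method is that of Eldan, Mikulincer and Zhai \cite{EMZ}. They bound the non-Gaussianity of the endpoint of a martingale from above by using an auxiliary drift to couple it to a Gaussian martingale.

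Our main result is an equality. Suppose that $Y$ is square integrable and that its conditional covariance $S_t$ is nonsingular for $t<T$. Let $\Q_b^*$ and $\Q_b$ be the exact and LMMSE path laws for the destination $b$. Then, with values in $[0,\infty]$,
\begin{equation}\label{eq:headline}
\E\,\KL(\Q_Y^*\|\Q_Y)+\KL\big(\mathrm{Law}(Y)\,\|\,\mathcal N(\E Y,S_0)\big)
=\frac14\,\E\int_0^T\tr\big[(S_t^{-1}\diff S_t)^2\big].
\end{equation}
The integral is a quadratic variation. The right-hand side involves only second moments along \emph{unconstrained} trajectories, and neither the $h$-function nor the exact drift appears in it. To our knowledge, \eqref{eq:headline} is new even for nonlinear functions of Brownian motion.

The proof uses an observer who wrongly believes that the path was generated by the guided system with a Gaussian destination. Since the guidance is affine in $b$, this observer runs a Kalman filter, however nonlinear the system is. The divergence between the moment-matched Gaussian and the observer's posterior obeys an exact balance equation. The contributions are the following.

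\begin{enumerate}
\item We prove \eqref{eq:headline}, its version at each time $t<T$, and its extension to every drift that is affine in $b$ (Theorem~\ref{thm:loss}). If the quadratic variation is merely finite almost surely, the observer's likelihood gives an exact importance weight for almost every $b$ (Theorem~\ref{thm:weight}).

\item For smooth systems with Lipschitz coefficients and polynomially growing derivatives, we find a rank condition at the terminal point under which the LMMSE law can be corrected. If it fails at almost every terminal point, where the relevant rank is locally constant, and $Y$ has a density, then \emph{every} affine drift yields a singular law for almost every $b$ (Theorem~\ref{thm:smooth}). For analytic systems, under accessibility and density assumptions, one of these two cases always occurs (Corollary~\ref{cor:analytic}).

\item For controllable linear dynamics and one polynomial constraint, we bound the loss independently of the coefficients of the polynomial (Theorem~\ref{thm:poly}). For independent chains of integrators, the bound does not depend on the dimension. We also show that the rank condition governs the continuous-time cubature drift of \cite{Hu} (Proposition~\ref{prop:cub}).
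\end{enumerate}

Section~\ref{sec:prelim} collects the prerequisites, and Section~\ref{sec:problem} defines the loss. Sections~\ref{sec:nonlinear} and~\ref{sec:linear} treat nonlinear and linear systems. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes.

\textit{Notations:} $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $DH$ is the Jacobian matrix of $H$. A vector field $U$ acts on functions by differentiation, so that $UH=DH\,U$. The total variation distance is $d_{\mathrm{TV}}$. The expectation $\E$ refers to the unconstrained measure $\PP$, and $\tau\triangleq T-t$ is the time to go. Gaussian laws may be degenerate unless a density is used.

\section{Preliminaries}\label{sec:prelim}

\subsection{SDE and Conditional Moments}

The unconstrained system is
\begin{equation}\label{eq:sde}
\diff X_t=f(t,X_t)\diff t+g(t,X_t)\diff W_t,\qquad X_0=x_0\in\R^n,
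\end{equation}
where $W$ is a $d$-dimensional Brownian motion with natural filtration $\{\mathcal F_t\}$. Let $H:\R^n\to\R^m$ be Borel measurable and $Y\triangleq H(X_T)$. Denote by $\nu_t$ the law of $Y$ given $\mathcal F_t$, and by $\mu_t$ and $S_t$ its mean and covariance. The following assumption is in force throughout.

\begin{assumption}[Second Moments]\label{as:moment}
Equation \eqref{eq:sde} has a strong solution on $[0,T]$, $\E\|Y\|^2<\infty$, and almost surely $S_t\succ0$ for all $t<T$.
\end{assumption}

The martingale representation theorem, applied to $Y$ and $YY^\top$, gives processes $B_t\in\R^{m\times d}$ and symmetric $C_t^j\in\R^{m\times m}$ with
\begin{equation}\label{eq:moments}
\diff\mu_t=B_t\diff W_t,\qquad
\diff S_t=-B_tB_t^\top\diff t+\sum_{j=1}^dC_t^j\diff W_t^j .
\end{equation}
Moreover, $\mu_t\to Y$ and $S_t\to0$ almost surely as $t\uparrow T$. If the moments are smooth functions of $(t,X_t)$, then the $j$th column of $B_t$ and the matrix $C_t^j$ are their derivatives along the $j$th column $g_j$ of $g$. Define
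\begin{equation}\label{eq:AJ}
A_t\triangleq\int_0^t\sum_{j=1}^d\tr\big[(S_s^{-1}C_s^j)^2\big]\diff s,\qquad
J_t\triangleq\KL\big(\nu_t\,\|\,\mathcal N(\mu_t,S_t)\big),
\end{equation}
with the convention $J_T=0$. Thus $A_t$ is the relative quadratic variation of the covariance, and $J_t$ is the non-Gaussianity of $\nu_t$. The number $J_0$ is finite exactly when $Y$ has a density with finite differential entropy.

\subsection{Three Standard Facts}

\emph{Fact 1.} If $\nu$ has the same mean and covariance as a nondegenerate Gaussian law $\mathcal N$, and $\mathcal N'$ is any nondegenerate Gaussian law, then $\KL(\nu\|\mathcal N')=\KL(\nu\|\mathcal N)+\KL(\mathcal N\|\mathcal N')$. This holds because $\ln(\diff\mathcal N/\diff\mathcal N')$ is quadratic.

\emph{Fact 2} \cite[Theorem 4.3.5]{Durrett}. Let $\PP$ have density $w_i$ with respect to $\Q$ on each of an increasing sequence of $\sigma$-algebras, and let $w=\limsup w_i$. If $w<\infty$ $\PP$-almost surely, then $\diff\PP=w\,\diff\Q$ on the $\sigma$-algebra that they generate.

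\emph{Fact 3} \cite[Theorem 6.12]{Janson}. If a random variable $\eta$ has a finite Wiener chaos expansion whose highest nonzero component has order $p\ge1$, then $\PP(|\eta|>x)\ge\exp(-cx^{2/p})$ for some $c$ and all large $x$. In particular, $\eta$ is not Gaussian if $p\ge2$.

\section{Problem Formulation}\label{sec:problem}

By a path we mean a trajectory of $W$. It determines the trajectory of $X$, and the converse holds if $g$ has full column rank. Since an approximate drift may explode, paths are continuous up to a lifetime $\zeta\in(0,T]$, after which they are killed. Under $\PP$ we have $\zeta=T$. We put $\mathcal F_T=\sigma(\mathcal F_t:t<T)$. Under measures other than $\PP$, limits as $t\uparrow T$ are taken along a fixed sequence.

The exact destination-constrained law is $\Q_b^*\triangleq\PP(\,\cdot\,|\,Y=b)$, defined for $\nu_0$-almost every $b$. An \emph{affine guidance law} is an $\R^d$-valued process
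\begin{equation}
u_t(b)=K_tb+u_t(0),
\end{equation}
where $K_t$ and $u_t(0)$ do not depend on $b$, are progressively measurable, and are almost surely square integrable on $[0,t]$ for each $t<T$. The guided system is
\begin{equation}\label{eq:guided}
\diff X_t=\big[f(t,X_t)+g(t,X_t)u_t(b)\big]\diff t+g(t,X_t)\diff\widetilde W_t ,
\end{equation}
where $\diff\widetilde W_t=\diff W_t-u_t(b)\diff t$ is Brownian. Its law $\Q_b$, with killing at explosion, is characterized by Girsanov's formula: on $\mathcal F_t$, $t<T$,
\begin{equation}\label{eq:girsanov}
\mathbf 1_{\{t<\zeta\}}\diff\Q_b=L_t(b)\,\diff\PP,\qquad
L_t(b)\triangleq\exp\Big(\int_0^tu_s(b)^\top\diff W_s-\frac12\int_0^t\|u_s(b)\|^2\diff s\Big).
\end{equation}
Such a measure exists \cite{Follmer}. It is determined by \eqref{eq:girsanov}, and hence is measurable in $b$.

The \emph{LMMSE guidance law} is
\begin{equation}\label{eq:lmmse}
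u_t^{\mathrm L}(b)\triangleq B_t^\top S_t^{-1}(b-\mu_t).
\end{equation}
For linear dynamics, Gaussian integration by parts shows that \eqref{eq:lmmse} is the LMMSE drift of \cite{Hu} with exact moments. Replacing the moments by cubature or by linearization along the noise-free prediction gives other affine laws. So do the proposals of \cite{Marchand}, and those of \cite{SMZ,BMS} when the auxiliary process does not depend on $b$.

The \emph{information loss} of $u$ up to time $t\le T$ is
\begin{equation}\label{eq:loss}
\mathcal L_t(u)\triangleq\int\KL\big(\Q_b^*|_{\mathcal F_t}\,\big\|\,\Q_b|_{\mathcal F_t}\big)\,\nu_0(\diff b).
\end{equation}
We have two objectives:
\begin{enumerate}
\item to evaluate $\mathcal L_t(u)$ without knowing $\Q_b^*$;
\item to decide when $\Q_b^*\ll\Q_b$, so that reweighting removes the error.
\end{enumerate}

\begin{remark}[What the Loss Controls]
Pinsker's inequality bounds the $\nu_0$-average of $d_{\mathrm{TV}}(\Q_b^*,\Q_b)$ by $(\mathcal L_T/2)^{1/2}$. The event $\{H(X_T)=b\}$ has $\Q_b^*$-probability one, so its average $\Q_b$-probability is at least $e^{-\mathcal L_T}$. For a distributional constraint $Y\sim\pi$ with $\pi\le M\nu_0$, one may draw $b$ from $\pi$ and run \eqref{eq:guided}. By convexity, the resulting divergence is at most $M\mathcal L_T$.
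\end{remark}

\section{Information Loss for Nonlinear Systems}\label{sec:nonlinear}

Fix an affine guidance law $u$. Its conditional mean-square distance from \eqref{eq:lmmse} is
\begin{equation}\label{eq:delta}
\delta_t\triangleq\E\big[\|u_t(Y)-u_t^{\mathrm L}(Y)\|^2\,\big|\,\mathcal F_t\big]
=\big\|K_tS_t^{1/2}-B_t^\top S_t^{-1/2}\big\|_F^2+\|u_t(\mu_t)\|^2 .
\end{equation}
Set
\begin{equation}\label{eq:Gamma}
\Gamma_t\triangleq\frac14A_t+\frac12\int_0^t\delta_s\diff s .
\end{equation}
For the LMMSE law, $\Gamma_t=A_t/4$.

\subsection{An Auxiliary Kalman Filter}

Let $\gamma$ be the density of $\mathcal N(\mu_0,S_0)$. We compare two joint laws of the destination and the path:
\begin{equation}
\bar\PP(\diff b,\diff\omega)\triangleq\nu_0(\diff b)\,\Q_b^*(\diff\omega),\qquad
\bar\Q(\diff b,\diff\omega)\triangleq\gamma(b)\diff b\;\Q_b(\diff\omega).
\end{equation}
Under $\bar\PP$, the path has law $\PP$ and $b=Y$. Let $\Q$ be the law of the path under $\bar\Q$, and let $\bar{\mathcal F}_t$ be generated by $b$ and $\mathcal F_t$. Define
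\begin{align}
\Lambda_t&\triangleq S_0^{-1}+\int_0^tK_s^\top K_s\diff s, &
\hat\mu_t&\triangleq\Lambda_t^{-1}\Big[S_0^{-1}\mu_0+\int_0^tK_s^\top\big(\diff W_s-u_s(0)\diff s\big)\Big],\label{eq:kalman}\\
v_t&\triangleq u_t(\hat\mu_t), &
Z_t&\triangleq\exp\Big(\int_0^tv_s^\top\diff W_s-\frac12\int_0^t\|v_s\|^2\diff s\Big),\label{eq:Z}
\end{align}
and $\hat\nu_t\triangleq\mathcal N(\hat\mu_t,\Lambda_t^{-1})$.

The first lemma is an instance of conditionally Gaussian filtering \cite{LS}; the same Gaussian factors appear in stochastic localization \cite{Eldan}. The second is the key computation. They are proved in Appendices~\ref{app:filter} and~\ref{app:balance}.

\begin{lemma}[Gaussian Posterior]\label{lem:filter}
For $t<T$, we have $\mathbf 1_{\{t<\zeta\}}\diff\Q=Z_t\diff\PP$ on $\mathcal F_t$. On $\{t<\zeta\}$, the law of $b$ given $\mathcal F_t$ under $\bar\Q$ is $\hat\nu_t$.
\end{lemma}

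\begin{lemma}[Balance Equation]\label{lem:balance}
Let $V_t\triangleq\KL(\mathcal N(\mu_t,S_t)\|\hat\nu_t)$. Under $\PP$, the process
\begin{equation}\label{eq:balance}
V_t+\frac12\int_0^t\|v_s\|^2\diff s-\Gamma_t,\qquad 0\le t<T,
\end{equation}
is a continuous local martingale starting from zero.
\end{lemma}

\subsection{Exact Correction and Exact Loss}

\begin{theorem}[Exact Correction]\label{thm:weight}
Under Assumption~\ref{as:moment}, suppose that $\Gamma_T<\infty$ $\PP$-almost surely. Then $w\triangleq\lim_{t\uparrow T}\mathbf 1_{\{t<\zeta\}}/Z_t$ exists $\Q$-almost surely, and $\diff\bar\PP=w\,\diff\bar\Q$. Consequently, $Y$ has the density $p_Y(b)=\gamma(b)\,\E^{\Q_b}[w]$, and
\begin{equation}\label{eq:weight}
\frac{\diff\Q_b^*}{\diff\Q_b}=\frac{\gamma(b)}{p_Y(b)}\,w\qquad\text{for $\nu_0$-almost every }b .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The local martingale \eqref{eq:balance} stays above $-\Gamma_T$. Almost surely, a continuous local martingale either converges or has lower limit $-\infty$. Hence, $\PP$-almost surely,
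\[
\sup_{t<T}V_t<\infty,\qquad\int_0^T\|v_t\|^2\diff t<\infty .
\]
If $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $\Lambda_tS_t$, then
\begin{equation}\label{eq:V}
2V_t=\sum_i(\lambda_i-1-\ln\lambda_i)+(\hat\mu_t-\mu_t)^\top\Lambda_t(\hat\mu_t-\mu_t).
\end{equation}
So the $\lambda_i$ stay away from zero, and the last term stays bounded. Since $S_t\to0$ and $\mu_t\to Y$, we obtain
\begin{equation}\label{eq:consistent}
\Lambda_t^{-1}\to0,\qquad\hat\mu_t\to Y\qquad\PP\text{-almost surely}.
\end{equation}

By Lemma~\ref{lem:filter}, $\mathbf 1_{\{t<\zeta\}}/Z_t$ is the density of $\PP$ with respect to $\Q$ on $\mathcal F_t$. It is a nonnegative $\Q$-martingale and therefore converges. Under $\PP$, $Z_t$ has a positive limit because $\int_0^T\|v_t\|^2\diff t<\infty$. Fact 2 gives $\diff\PP=w\,\diff\Q$.

It follows that \eqref{eq:consistent} also holds $\Q$-almost surely on $\{w>0\}$. By Lemma~\ref{lem:filter} and martingale convergence, the limits in \eqref{eq:consistent} are the covariance and the mean of $b$ given $\mathcal F_T$ under $\bar\Q$. Thus $b=Y$ $\bar\Q$-almost surely on $\{w>0\}$. For every bounded measurable $\varphi$,
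\[
\E[\varphi(Y,\omega)]=\E^{\Q}[w\,\varphi(Y,\omega)]=\E^{\bar\Q}[w\,\varphi(b,\omega)] .
\]
This is $\diff\bar\PP=w\,\diff\bar\Q$. Disintegration with respect to $b$ gives the remaining claims.
\end{IEEEproof}

The proof works for any nondegenerate Gaussian $\gamma$, since this only changes $V_0$. The weight can therefore be computed from the guidance law and the simulated path alone.

\begin{theorem}[Exact Information Loss]\label{thm:loss}
Under Assumption~\ref{as:moment}, for every affine guidance law $u$ and every $t\in[0,T]$,
\begin{equation}\label{eq:main}
J_0+\mathcal L_t(u)=\E J_t+\frac14\E A_t+\frac12\E\int_0^t\delta_s\diff s
\end{equation}
as an equality in $[0,\infty]$. In particular, $J_0+\mathcal L_T(u^{\mathrm L})=\frac14\E A_T$.
\end{theorem}

\begin{IEEEproof}
Let $\mathcal D_t$ be the divergence of $\bar\PP$ from $\bar\Q$ on $\bar{\mathcal F}_t$. We apply the chain rule for the KL divergence in two ways. Conditioning on $b$ gives $\mathcal D_t=J_0+\mathcal L_t(u)$ for $t\le T$. Conditioning on the path, and using Lemma~\ref{lem:filter} and Fact 1, gives
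\begin{equation}\label{eq:chain}
\mathcal D_t=\E\Psi_t+\E J_t,\qquad\Psi_t\triangleq V_t-\ln Z_t,\qquad t<T .
\end{equation}
By Lemma~\ref{lem:balance} and \eqref{eq:Z}, $\Psi-\Gamma$ is a continuous local martingale starting from zero. Since $Z$ is a positive supermartingale, $Z^*\triangleq\sup_{t<T}\ln Z_t$ satisfies $\PP(Z^*>x)\le e^{-x}$. Hence $\Psi_t\ge-\ln Z_t\ge-Z^*$ with $Z^*$ integrable.

\emph{Case 1 ($t<T$):} Let $\sigma_i$ be the first time at which $|\Psi|+\Gamma$ reaches $i$, capped at $t$. Then
\begin{equation}\label{eq:stopped}
\E\Psi_{\sigma_i}=\E\Gamma_{\sigma_i}\uparrow\E\Gamma_t .
\end{equation}
Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\E\Psi_t\le\E\Gamma_t .
\end{equation}
With \eqref{eq:chain}, this proves \eqref{eq:main} when $\mathcal D_t=\infty$.

Suppose that $\mathcal D_t<\infty$. For $s\le t$, let $\ell_s$ be the logarithm of the density of $\bar\PP$ with respect to $\bar\Q$ on $\bar{\mathcal F}_s$. By Jensen's inequality, $\ell$ is an integrable $\bar\PP$-submartingale. Also $\ell_s=-\ln Z_s+\ln(\diff\nu_s/\diff\hat\nu_s)(Y)$, so that $\E[\ell_s|\mathcal F_s]=\Psi_s+J_s$. Therefore
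\[
-Z^*\le\Psi_s\le\E[\ell_t\,|\,\mathcal F_s] .
\]
The processes involved are continuous, so these bounds hold for all $s\le t$ simultaneously. The variables $\Psi_{\sigma_i}$ are thus uniformly integrable, and \eqref{eq:stopped} gives $\E\Psi_t=\E\Gamma_t$. This proves \eqref{eq:main}.

\emph{Case 2 ($t=T$):} By Case 1, $\mathcal D_T\ge\mathcal D_s\ge\E\Gamma_s$ for all $s<T$. Hence $\mathcal D_T\ge\E\Gamma_T$. For the reverse inequality we may assume that $\E\Gamma_T<\infty$. Theorem~\ref{thm:weight}, Fatou's lemma and \eqref{eq:fatou} then give
\[
\mathcal D_T=\E\ln w\le\liminf_{s\uparrow T}\E[-\ln Z_s]\le\liminf_{s\uparrow T}\E\Psi_s\le\E\Gamma_T .
\]
Thus $\mathcal D_T=\E\Gamma_T$.
\end{IEEEproof}

\begin{remark}[Scope and Interpretation]
Both proofs use only that $Y$ is a square-integrable functional of $W$ with $S_t\succ0$. They therefore cover path-dependent coefficients and constraints.

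When the exact drift exists and is sufficiently integrable, \eqref{eq:main} for $t<T$ can be anticipated. Half its energy is the mutual information between $Y$ and $\mathcal F_t$ \cite{ADI}, and \eqref{eq:lmmse} is its orthogonal projection onto affine functions of $Y$. Both energies typically diverge as $t\uparrow T$, however, and this reasoning does not show that $\E J_t$ disappears in the limit. The auxiliary filter supplies that step.
\end{remark}

\begin{corollary}[Two Optimality Properties]\label{cor:opt}
Under Assumption~\ref{as:moment}, the following hold.

1) If $J_0<\infty$, then $\mathcal L_T(u)=\mathcal L_T(u^{\mathrm L})+\frac12\E\int_0^T\delta_t\diff t$. Hence LMMSE guidance minimizes the loss among affine guidance laws.

2) $J_0\le\frac14\E A_T$. For every law $\nu$ on $\R^m$ with nonsingular covariance and finite exponential moments of all orders, equality is attained by a system with $Y\sim\nu$.
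\end{corollary}

\begin{IEEEproof}
Only the attainment does not follow at once from \eqref{eq:main}. Let $X$ be a Brownian bridge from $0$ to a random endpoint $Y=X_T\sim\nu$, that is, the F\"ollmer process of $\nu$ \cite{Lehec}. It solves $\diff X_t=\tau^{-1}(\mu_t-X_t)\diff t+\diff W_t$, with
\[
\nu_t(\diff y)\propto\exp\big(X_t^\top y/\tau-t\|y\|^2/(2T\tau)\big)\,\nu(\diff y).
\]
Hence $S_t\succ0$. The drift is locally Lipschitz in the state for $t<T$, so the solution is strong. The affine law $u_t(b)=(b-\mu_t)/\tau$ turns this system into the Brownian bridge to $b$, which is $\Q_b^*$. Its loss is zero, so \eqref{eq:main} gives $J_0\ge\frac14\E A_T$.
\end{IEEEproof}

\subsection{Smooth Systems}

We now decide from the coefficients whether the correction is possible.

\begin{assumption}[Smoothness]\label{as:smooth}
The maps $f$, $g$ and $H$ are $C^\infty$, all their derivatives grow at most polynomially in $x$, uniformly in $t\in[0,T]$, and the first $x$-derivatives of $f$ and $g$ are bounded.
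\end{assumption}

Let $\phi_t$ be the flow, from time $t$ to time $T$, of the Stratonovich drift $f_0=f-\frac12\sum_jDg_j\,g_j$. The predicted terminal state $\Xi_t\triangleq\phi_t(X_t)$ satisfies $\Xi_T=X_T$ and
\begin{equation}\label{eq:Xi}
\diff\Xi_t=\sum_jU_j(\tau,\Xi_t)\circ\diff W_t^j,\qquad
U_j(\tau,\phi_t(x))\triangleq D\phi_t(x)\,g_j(t,x).
\end{equation}
Let $U_j^k$ be the coefficient of $\tau^k$ in the Taylor expansion of $U_j$ at $\tau=0$. For a time-invariant system it is the iterated Lie bracket $(-\mathrm{ad}_{f_0})^kg_j/k!$. For $f=Fx$ and $g=G$ it is $F^kG_j/k!$. Define the subspaces
\[
E_k(\xi)\triangleq\operatorname{span}\{U_j^lH(\xi):l\le k,\ 1\le j\le d\}\subseteq\R^m,\qquad E_{-1}\triangleq\{0\}.
\]
They consist of the directions in which the linearized system can move $Y$ through at most $k$ integrations of the noise. The rank condition is
\begin{equation}\label{eq:rank}
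U_i^kU_j^lH(\xi)\in E_{k+l}(\xi)\qquad\text{for all }i,j,k,l .
\end{equation}
It defines two open sets:
\begin{itemize}
\item $\mathcal O_+$ consists of the points having a neighborhood on which \eqref{eq:rank} holds, each $E_k$ has constant dimension, and $E_r=\R^m$ for some $r$.
\item $\mathcal O_-$ consists of the points at which \eqref{eq:rank} fails for some $i,j,k,l$ such that $\dim E_{k+l}$ is constant nearby.
\end{itemize}
Condition \eqref{eq:rank} holds automatically wherever the subspaces $E_k$ are locally independent of $\xi$. This includes the case in which $DH\,g(T,\cdot)$ has rank $m$.

Let $y(\tau,\xi)$ and $s(\tau,\xi)$ be the mean and covariance of $Y$ given $\Xi_t=\xi$. For a word $\alpha=((j_1,k_1),\dots,(j_p,k_p))$ of length $p\ge1$, write $U_\alpha\triangleq U_{j_1}^{k_1}\cdots U_{j_p}^{k_p}$. The next two lemmas are proved in Appendices~\ref{app:plus} and~\ref{app:minus}. The scaling in the first is a state-dependent form of the one used for hypoelliptic bridges in \cite{BMS}.

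\begin{lemma}[Moments Near $\mathcal O_+$]\label{lem:plus}
Under Assumption~\ref{as:smooth}, let $\xi_0\in\mathcal O_+$. Near $\xi_0$, we have $U_\alpha H\in E_{k_1+\dots+k_p}$. Let $\Pi_k(\xi)$ be the orthogonal projector onto $E_k\cap E_{k-1}^\perp$, and put
\[
\Delta\triangleq\sum_{k=0}^r\tau^{-k-1/2}\Pi_k,\qquad
h_j(\theta)\triangleq\sum_{k=0}^r\theta^k\,\Pi_kU_j^kH,\qquad
\mathcal H\triangleq\sum_j\int_0^1h_jh_j^\top\diff\theta .
\]
Then $\mathcal H$ is continuous and positive definite. As $\tau\downarrow0$, uniformly for $\xi$ near $\xi_0$ and $\theta\in[0,1]$,
\begin{gather}
\Delta s\Delta=\mathcal H+O(\tau),\qquad\Delta(U_js)\Delta=O(1),\label{eq:cov}\\
\tau^{1/2}\Delta U_j(\theta\tau)H=h_j(\theta)+O(\tau),\qquad
\|\Delta(y-H)\|+\|\Delta U_j(y-H)\|=O(\tau^{1/2}).\label{eq:mean}
\end{gather}
\end{lemma}

\begin{lemma}[Non-Gaussianity Near $\mathcal O_-$]\label{lem:minus}
Under Assumption~\ref{as:smooth}, let $\xi_0\in\mathcal O_-$. As $\tau\downarrow0$ and $\xi\to\xi_0$, the total variation distance from the law of $Y$ given $\Xi_t=\xi$ to the set of Gaussian laws stays bounded away from zero.
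\end{lemma}

\begin{theorem}[Correctability and Singularity]\label{thm:smooth}
Let Assumptions~\ref{as:moment} and~\ref{as:smooth} hold.

1) If $X_T\in\mathcal O_+$ almost surely, then $A_T<\infty$ almost surely. Hence \eqref{eq:weight} holds for LMMSE guidance.

2) If $X_T\in\mathcal O_-$ almost surely and $Y$ has a density, then for every affine guidance law, $\Q_b^*$ and $\Q_b$ are mutually singular for $\nu_0$-almost every $b$.
\end{theorem}

\begin{IEEEproof}
1) By It\^o's formula, $C_t^j=U_js(\tau,\Xi_t)$. The trace $\tr[(s^{-1}U_js)^2]$ is unchanged when $s$ and $U_js$ are both multiplied by $\Delta$ on each side. Since $\Xi_t\to X_T\in\mathcal O_+$, \eqref{eq:cov} shows that the integrand of $A_T$ is bounded near $T$ on almost every path. Theorem~\ref{thm:weight} applies.

2) We show that $\bar\PP$ and $\bar\Q$ are mutually singular. Under $\bar\PP$, $b$ is a function of the path. So the part of $\bar\PP$ that is absolutely continuous with respect to $\bar\Q$ can be written as $\mathbf 1_{\Omega_0}\diff\bar\PP=\psi\,\diff\bar\Q$, with $\Omega_0\in\mathcal F_T$. The density $\psi$ vanishes unless $\zeta=T$ and $b=Y$. Put $w\triangleq\E^{\bar\Q}[\psi|\mathcal F_T]$.

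On $\{\zeta=T\}$, the $\bar\Q$-law of $b$ given $\mathcal F_T$ is the weak limit of the $\hat\nu_t$, so it is Gaussian. Where $w>0$ it has an atom at $Y$, so it is the point mass at $Y$. Hence $\psi=w$ $\bar\Q$-almost surely.

Let $w_t\triangleq\E^{\Q}[w|\mathcal F_t]$ and $\pi_t\triangleq\PP(\Omega_0|\mathcal F_t)$. By $L^1$ martingale convergence, both $w_t\,\diff\bar\Q$ and $\pi_t\,\diff\bar\PP$ converge to $\mathbf 1_{\Omega_0}\diff\bar\PP$ in total variation. On $\bar{\mathcal F}_t$ they have the same path marginal $\pi_t\,\diff\PP$, and their conditional laws of $b$ are $\hat\nu_t$ and $\nu_t$. Therefore
\[
\E\big[\mathbf 1_{\Omega_0}d_{\mathrm{TV}}(\nu_t,\hat\nu_t)\big]=\E\big[\pi_t\,d_{\mathrm{TV}}(\nu_t,\hat\nu_t)\big]\to0 .
\]
On the other hand, the Markov property and Lemma~\ref{lem:minus} give $\liminf_{t\uparrow T} d_{\mathrm{TV}}(\nu_t,\hat\nu_t)>0$ almost surely. By Fatou's lemma, $\PP(\Omega_0)=0$.

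Thus some set has $\bar\PP$-measure one and $\bar\Q$-measure zero. Its section at $b$ has $\Q_b^*$-measure one for $\nu_0$-almost every $b$, and $\Q_b$-measure zero for Lebesgue-almost every $b$. Since $\nu_0$ has a density, the claim follows.
\end{IEEEproof}

\begin{corollary}[Dichotomy for Analytic Systems]\label{cor:analytic}
Let Assumptions~\ref{as:moment} and~\ref{as:smooth} hold with real-analytic $f$, $g$ and $H$. Suppose that $X_T$ and $Y$ have densities, and that the vectors $U_\alpha H(\xi)$ span $\R^m$ for some $\xi$ (accessibility). Then exactly one of the two cases of Theorem~\ref{thm:smooth} occurs. The first occurs if and only if \eqref{eq:rank} holds Lebesgue-almost everywhere.
\end{corollary}

\begin{IEEEproof}
A nonzero analytic function vanishes only on a closed null set. Applying this to minors shows that each $E_k$ has its maximal dimension on an open set of full measure. Suppose that \eqref{eq:rank} fails at a point where $\dim E_{k+l}$ is maximal. Then a minor of the next larger size, involving $U_i^kU_j^lH$, is nonzero there and hence almost everywhere. So $\mathcal O_-$ has full measure.

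Otherwise \eqref{eq:rank} holds wherever $\dim E_{k+l}$ is maximal. Choose finitely many words whose vectors $U_\alpha H$ span $\R^m$ on an open set of full measure, and let $r$ bound their sums $k_1+\dots+k_p$. Where $E_0,\dots,E_r$ have maximal dimension, the argument for \eqref{eq:shift} in Appendix~\ref{app:plus} places these vectors in $E_r$. So $E_r=\R^m$ almost everywhere, and $\mathcal O_+$ has full measure.
\end{IEEEproof}

\section{Information Loss for Linear Systems}\label{sec:linear}

This section considers $\diff X_t=F(t)X_t\diff t+G(t)\diff W_t$ with continuous coefficients and transition matrix $\Phi$. As in \cite{Hu}, we assume that the covariance $\Sigma(s,t)$ of $X_t$ given $X_s$ is positive definite for all $s<t$.

\subsection{A Uniform Bound for One Polynomial Constraint}

Define
\[
\beta_-(t)\triangleq\|\Sigma(0,t)^{-1/2}G(t)\|^2,\qquad
\beta_+(t)\triangleq\|\Sigma(t,T)^{-1/2}\Phi(T,t)G(t)\|^2 .
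\]
The following lemma is proved in Appendix~\ref{app:poly}.

\begin{lemma}[Logarithmic Gradient of a Polynomial]\label{lem:poly}
Let $q$ be a positive polynomial on $\R^n$ of degree at most $N$, and let $z$ be standard Gaussian. For every $\lambda>0$,
\[
\E\big[\min\{\|\nabla\ln q(z)\|,\lambda\}^2\big]\le4N\lambda .
\]
\end{lemma}

\begin{theorem}[Uniformly Bounded Loss]\label{thm:poly}
For the linear system above, let $m=1$ and let $H$ be a polynomial of degree $\kappa\ge1$. Then Assumption~\ref{as:moment} holds, and
\begin{equation}\label{eq:polybound}
J_0+\mathcal L_T(u^{\mathrm L})\le4(\kappa-1)\sqrt\kappa\int_0^T\sqrt{\beta_-(t)\beta_+(t)}\,\diff t .
\end{equation}
Suppose that the system consists of independent chains of at most $r$ integrators, each driven by white noise of constant intensity. Then the right-hand side is at most $4\pi r^2(\kappa-1)\sqrt\kappa$, whatever the dimension, the horizon, the initial state and the coefficients of $H$.
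\end{theorem}

\begin{IEEEproof}
Fix $t\in(0,T)$ and let $\psi(z)\triangleq H(\Phi(T,t)x+\Sigma(t,T)^{1/2}z)$. The conditional variance $S(x)=\operatorname{Var}\psi(z)$ is a positive polynomial in $x$ of degree at most $2(\kappa-1)$. The integrand of $A_T$ is $\|G^\top\nabla\ln S(X_t)\|^2$. We bound it once using the future noise and once using the past noise.

Moving $x$ along $Ge$, with $\|e\|=1$, amounts to moving $z$ along a vector $a$ with $\|a\|^2\le\beta_+$. The corresponding derivative of $S$ is $2\operatorname{Cov}(\psi,a^\top\nabla\psi)$. The Hermite expansion of $\psi$ gives $\E\|\nabla\psi\|^2\le\kappa\operatorname{Var}\psi$. Hence
\[
\|G^\top\nabla\ln S(x)\|\le2\sqrt{\kappa\beta_+}\qquad\text{for all }x .
\]
Next write $X_t=\Phi(t,0)x_0+\Sigma(0,t)^{1/2}z$ and $q(z)\triangleq S(X_t)$. Then $\|G^\top\nabla\ln S(X_t)\|\le\sqrt{\beta_-}\,\|\nabla\ln q(z)\|$. If $G(t)\ne0$, Lemma~\ref{lem:poly} with $N=2(\kappa-1)$ and $\lambda=2\sqrt{\kappa\beta_+/\beta_-}$ gives
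\[
\E\|G^\top\nabla\ln S(X_t)\|^2\le16(\kappa-1)\sqrt{\kappa\beta_-\beta_+}\, .
\]
This is trivial if $G(t)=0$. Theorem~\ref{thm:loss} now yields \eqref{eq:polybound}.

For one chain of length $r$, each of $\beta_\pm$ is the maximum of $P(0)^2/\int_0^LP^2$ over polynomials $P$ of degree less than $r$. Here $L=t$ for $\beta_-$ and $L=\tau$ for $\beta_+$. Expansion in Legendre polynomials shows that this maximum is $\sum_{i<r}(2i+1)/L=r^2/L$. For independent chains the matrices are block diagonal, so $\beta_-\beta_+\le r^4/(t\tau)$. Finally, $\int_0^T(t\tau)^{-1/2}\diff t=\pi$.
\end{IEEEproof}

The level sets of $H$ may be nonconvex, disconnected or singular. The constant in \eqref{eq:polybound} has not been optimized.

\subsection{The Cubature Approximation}

Here $\Xi_t=\Phi(T,t)X_t$, and the fields $U_j$ are the columns of $U(\tau)=\Phi(T,t)G(t)$. Write $\Sigma(t,T)=\Theta\Theta^\top$. The algorithm of \cite{Hu} evaluates $H$ at the $2n$ points $\Xi_t+\Theta z_i$, where the $z_i$ are the coordinate vectors multiplied by $\pm\sqrt n$. Let $\bar Y$, $P_{YY}$ and $P_{XY}$ be the resulting mean, covariance and cross-covariance. The guidance law is
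\begin{equation}\label{eq:cub}
u_t(b)=U^\top\Sigma(t,T)^{-1}P_{XY}P_{YY}^{-1}(b-\bar Y).
\end{equation}

\begin{proposition}[Cubature Guidance]\label{prop:cub}
Let the linear system satisfy Assumptions~\ref{as:moment} and~\ref{as:smooth}, and let the vectors $U_j^k$ span $\R^n$. Suppose that \eqref{eq:cub} is well defined and almost surely square integrable on $[0,t]$ for each $t<T$. Then both conclusions of Theorem~\ref{thm:smooth} hold for \eqref{eq:cub}, under their respective hypotheses.
\end{proposition}

\begin{IEEEproof}
The law \eqref{eq:cub} is affine, so the second conclusion is immediate. For the first, by Theorem~\ref{thm:weight}, it suffices to show that $\delta_t=O(1)$ for small $\tau$ and $\xi=\Xi_t$ near a point of $\mathcal O_+$.

Put $M\triangleq\Delta\,DH\,\Theta$ and $R\triangleq\Theta^{-1}U$. By \eqref{eq:mean}, $MM^\top=\mathcal H+O(\tau)$. Lemma~\ref{lem:plus}, applied with the identity map in place of $H$, gives $R=O(\tau^{-1/2})$.

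For bounded $z$, we have $\Theta z=\int_0^\tau U(\sigma)\eta(\sigma)\diff\sigma$, where $\eta(\sigma)=U(\sigma)^\top\Theta^{-\top}z$ has $L^2$ norm $\|z\|$. Hence
\[
\Theta z=\sum_j\sum_{k\le r}z_{jk}U_j^k+O(\tau^{r+3/2}),\qquad z_{jk}=O(\tau^{k+1/2}).
\]
Expand $H(\xi+\Theta z)$ by Taylor's formula to order $2r+1$. The $U_j^k$ are constant vectors. So, up to errors $O(\tau^{r+1})$, the terms of order $p\ge2$ are vectors $U_\alpha H\in E_{k_1+\dots+k_p}$ multiplied by $O(\tau^{k_1+\dots+k_p+p/2})$. Therefore
\[
\Delta\big(H(\xi+\Theta z)-H(\xi)\big)=Mz+O(\tau^{1/2}).
\]
The points $z_i$ have mean zero and identity covariance. It follows that
\[
\Delta(\bar Y-H)=O(\tau^{1/2}),\qquad
\Delta P_{YY}\Delta=\mathcal H+O(\tau^{1/2}),\qquad
\Theta^{-1}P_{XY}\Delta=M^\top+O(\tau^{1/2}).
\]
The gain in \eqref{eq:cub} thus satisfies $K\Delta^{-1}=R^\top M^\top\mathcal H^{-1}+O(1)$. The columns of $B$ are $U_jy$, so \eqref{eq:mean} gives $\Delta B=MR+O(\tau^{1/2})$. By \eqref{eq:cov}, $B^\top S^{-1}\Delta^{-1}=R^\top M^\top\mathcal H^{-1}+O(1)$ as well. Since $\Delta S\Delta$ is bounded, so is the first term of \eqref{eq:delta}. The second is bounded because
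\[
u_t(\mu_t)=(K\Delta^{-1})\,\Delta(y-\bar Y)=O(\tau^{-1/2})\,O(\tau^{1/2}).
\]
Hence $\delta_t=O(1)$.
\end{IEEEproof}

\section{Analytical Examples}\label{sec:examples}

\subsection{Exponential Constraint}

Let $X=W$ be scalar, $H(x)=e^{ax}$ with $a\neq0$, and $\vartheta=a^2T$. Then $S_t=\mu_t^2(e^{a^2\tau}-1)$ and $C_t/S_t=2a$, so $A_T/4=\vartheta$. The entropy of the lognormal law gives $J_0=\frac\vartheta2+\frac12\ln\frac{e^\vartheta-1}{\vartheta}$. By Theorem~\ref{thm:loss},
\[
\mathcal L_T(u^{\mathrm L})=\frac12\ln\frac{\vartheta}{1-e^{-\vartheta}} .
\]
Here $\Q_b^*$ is a Brownian bridge, which allows an independent check. Girsanov's theorem gives the loss as $\frac12\int_0^T\big(\frac1\tau-\frac{a^2}{e^{a^2\tau}-1}\big)\diff\tau$, which is the same number.

\subsection{Range Constraint in High Dimension}

Let $X=W$ in $\R^n$, $n\ge3$, and $H(x)=\|x\|^2$. Then $S_t=4\tau\|X_t\|^2+2n\tau^2$, and
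\[
\frac14\frac{\diff A_t}{\diff t}=\frac{\|X_t\|^2}{(\|X_t\|^2+n\tau/2)^2}
\le\min\Big\{\frac1{2n\tau},\frac1{\|X_t\|^2}\Big\}.
\]
Use the first bound for $t\le2T/3$ and the second afterwards, with $\E\|X_t\|^{-2}=1/((n-2)t)$. This gives
\[
\mathcal L_T(u^{\mathrm L})\le\frac{\ln3}{2n}+\frac{\ln(3/2)}{n-2}<\frac1{n-2}.
\]
The loss for the entire $n$-dimensional path therefore tends to zero as the dimension grows.

\subsection{Motion Models}

\emph{1) Tangential Arrival:} Consider the nearly constant velocity model $\diff\mathsf p=\mathsf v\,\diff t$, $\diff\mathsf v=\diff W$, so that $U_j^0=\partial_{\mathsf v_j}$ and $U_j^1=\partial_{\mathsf p_j}$. The crescent and double-ellipse examples of \cite{Hu} have the form $H=(h(\mathsf p),\nabla h(\mathsf p)^\top\mathsf v)$, with $h$ a nonconstant polynomial. Where $\nabla h\ne0$, $E_0$ is the second coordinate axis and $E_1=\R^2$. Thus $\mathcal O_+$ has full measure, and LMMSE guidance is exactly correctable for almost every level $b$.

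\emph{2) Prescribed Velocity and Energy:} Take the same model in one dimension, with $H=(\mathsf v,\mathsf p+\mathsf v^2)$. Then $U^0H=(1,2\mathsf v)$, while $U^0U^0H=(0,2)\notin E_0$. So $\mathcal O_-=\R^2$, and every affine guidance law is singular for almost every $b$. Theorem~\ref{thm:loss} gives the exact rate of divergence. Direct calculation yields
\[
S_t=\begin{bmatrix}1&0\\2\mathsf v_t&1\end{bmatrix}
\begin{bmatrix}\tau&\tau^2/2\\\tau^2/2&\tau^3/3+2\tau^2\end{bmatrix}
\begin{bmatrix}1&2\mathsf v_t\\0&1\end{bmatrix},\qquad
\frac{\diff A_t}{\diff t}=\frac{96}{\tau(\tau+24)} .
\]
Since $H$ is a volume-preserving bijection, $J_t=\frac12\ln\frac{\det S_t}{\det\Sigma(t,T)}=\frac12\ln(1+24/\tau)$. Hence
\[
\mathcal L_t(u^{\mathrm L})=\frac32\ln\frac{1+24/\tau}{1+24/T}\longrightarrow\infty .
\]
Theorem~\ref{thm:poly} therefore does not extend to two constraints. Each destination set here is a single point, and describing the same points by $H=(\mathsf v,\mathsf p)$ gives zero loss. The way a destination is written down can decide whether LMMSE guidance is exact or singular.

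\emph{3) Constant Speed with Noisy Heading:} Let $\diff\mathsf p=e(\theta)\diff t$ and $\diff\theta=\diff W$, with $e(\theta)=(\cos\theta,\sin\theta)$, and constrain the position $H=\mathsf p$. The state has a density by H\"ormander's theorem. We have $U^0H=0$, $U^1H=e'(\theta)$ and $U^0U^1H=-e(\theta)\notin E_1$. Although the constraint is linear, every affine guidance law is singular for $\nu_0$-almost every $b$.

\section{Conclusion}\label{sec:conclusion}

Under a second-moment assumption alone, the loss of LMMSE guidance and the non-Gaussianity of the terminal variable add up to one quarter of the expected relative quadratic variation of its conditional covariance. The auxiliary Kalman filter behind this identity also gives an exact importance weight whenever that variation is almost surely finite. For the analytic systems of Corollary~\ref{cor:analytic}, one rank condition separates the constraints for which LMMSE guidance can be corrected from those for which no affine guidance can.

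The results have three limits. The loss is an average over the unconstrained law of the destination, and the other statements hold for almost every $b$ rather than for a preassigned value. We have not shown that a guided path reaches its destination almost surely; in Theorem~\ref{thm:weight}, paths that miss receive weight zero. Time discretization and the variance of the weights are not analyzed.

\appendices

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Let $\eta_t\triangleq\Lambda_t\hat\mu_t$. By \eqref{eq:girsanov} and \eqref{eq:kalman},
\[
L_t(b)\gamma(b)=L_t(0)\gamma(0)\exp\big(b^\top\eta_t-\tfrac12b^\top\Lambda_tb\big).
\]
Thus $L_t(b)\gamma(b)\diff b=Z_t'\,\hat\nu_t(\diff b)$, where $Z_0'=1$ and
\[
\ln Z_t'=\ln L_t(0)+\tfrac12\eta_t^\top\Lambda_t^{-1}\eta_t-\tfrac12\ln\det\Lambda_t+\text{constant}.
\]
In It\^o's formula, the second-order term $\frac12\tr(K\Lambda^{-1}K^\top)\diff t$ cancels the differential of the determinant term. What remains is
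\begin{align*}
\diff\ln Z'&=u(0)^\top\diff W-\tfrac12\|u(0)\|^2\diff t+(K\hat\mu)^\top\big(\diff W-u(0)\diff t\big)-\tfrac12\|K\hat\mu\|^2\diff t\\
&=v^\top\diff W-\tfrac12\|v\|^2\diff t .
\end{align*}
So $Z'=Z$, and $\mathbf 1_{\{t<\zeta\}}\diff\bar\Q=Z_t\,\hat\nu_t(\diff b)\,\diff\PP$ on $\bar{\mathcal F}_t$. Both claims follow.

\section{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

Let $e\triangleq\hat\mu-\mu$, so that $v=Ke+u(\mu)$. By \eqref{eq:moments} and \eqref{eq:kalman},
\[
\diff e=(\Lambda^{-1}K^\top-B)\diff W-\Lambda^{-1}K^\top v\,\diff t .
\]
Write $\simeq$ for equality up to the differential of a continuous local martingale. It\^o's formula gives
\begin{align*}
\diff\tr(\Lambda S)&\simeq\big[\tr(KSK^\top)-\tr(B^\top\Lambda B)\big]\diff t,\\
\diff(e^\top\Lambda e)&\simeq\big[\|Ke\|^2-2v^\top Ke+\tr(K\Lambda^{-1}K^\top)-2\tr(KB)+\tr(B^\top\Lambda B)\big]\diff t,\\
-\diff\ln\det\Lambda&=-\tr(K\Lambda^{-1}K^\top)\diff t,\\
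-\diff\ln\det S&\simeq\tr(B^\top S^{-1}B)\diff t+\tfrac12\diff A .
\end{align*}
By \eqref{eq:V}, the left-hand sides add up to $2\,\diff V$. On the right, all terms containing $\Lambda$ cancel. Moreover,
\begin{gather*}
\|Ke\|^2-2v^\top Ke=\|u(\mu)\|^2-\|v\|^2,\\
\tr(KSK^\top)-2\tr(KB)+\tr(B^\top S^{-1}B)=\|KS^{1/2}-B^\top S^{-1/2}\|_F^2 .
\end{gather*}
Hence $2\,\diff V\simeq(\delta-\|v\|^2)\diff t+\frac12\diff A$. Since $V_0=0$, the lemma follows.

\section{Proof of Lemma~\ref{lem:plus}}\label{app:plus}

Work on a small neighborhood of $\xi_0$. Let $\mathcal E_k$ be the set of smooth functions $e$ with $e(\xi)\in E_k(\xi)$. Because the dimensions are constant, each such $e$ is a combination of the $U_j^lH$, $l\le k$, with smooth coefficients. Let $\mathcal T_k$ be the set of finite sums of products $e\,e'^\top$ with $e\in\mathcal E_a$, $e'\in\mathcal E_c$ and $a+c\le k$. The Leibniz rule and \eqref{eq:rank} give
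\begin{equation}\label{eq:shift}
U_j^a\mathcal E_k\subseteq\mathcal E_{k+a},\qquad U_j^a\mathcal T_k\subseteq\mathcal T_{k+a}.
\end{equation}
In particular, $U_\alpha H\in\mathcal E_{k_1+\dots+k_p}$.

Under Assumption~\ref{as:smooth}, $y$ and $s$ are smooth up to $\tau=0$ and satisfy the backward equations \cite[Chapter 2]{Krylov}
\[
\partial_\tau y=\tfrac12\sum_jU_jU_jy,\qquad
\partial_\tau s=\tfrac12\sum_jU_jU_js+\sum_j(U_jy)(U_jy)^\top,
\]
with $y=H$ and $s=0$ at $\tau=0$. Let $y_k$ and $s_k$ be their Taylor coefficients in $\tau$. Compare coefficients in the first equation and use \eqref{eq:shift}. By induction, $y_{k+1}\in\mathcal E_k$, and the coefficient of $\tau^k$ in $U_jy$ lies in $U_j^kH+\mathcal E_{k-1}$. The same induction for the second equation gives
\begin{equation}\label{eq:sk}
s_{k+1}\in\frac1{k+1}\sum_j\sum_{a+c=k}(U_j^aH)(U_j^cH)^\top+\mathcal T_{k-1}\subseteq\mathcal T_k .
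\end{equation}
By \eqref{eq:shift}, the coefficient of $\tau^{k+1}$ in $U_js$ also lies in $\mathcal T_k$, and its constant coefficient vanishes.

For $e\in\mathcal E_k$ we have $\tau^{k+1/2}\Delta e=\Pi_ke+O(\tau)$, where $\Pi_k=0$ for $k>r$. Also $\|\Delta\|=O(\tau^{-r-1/2})$. Taylor's formula to order $2r+1$ and \eqref{eq:sk} now give
\[
\Delta s\Delta=\sum_j\sum_{a,c\le r}\frac{(\Pi_aU_j^aH)(\Pi_cU_j^cH)^\top}{a+c+1}+O(\tau)=\mathcal H+O(\tau).
\]
The other estimates in \eqref{eq:cov} and \eqref{eq:mean} follow in the same way from the locations of the Taylor coefficients found above.

Finally, suppose that $z^\top\mathcal Hz=0$. Then each polynomial $z^\top h_j(\theta)$ vanishes, so $\Pi_kz$ is orthogonal to every $U_j^kH$. It is also orthogonal to $E_{k-1}$ and lies in $E_k$. Hence $\Pi_kz=0$ for all $k$, and $z=0$.

\section{Proof of Lemma~\ref{lem:minus}}\label{app:minus}

Choose $i,j,k,l$ as in the definition of $\mathcal O_-$, and put $N=k+l$. Let $c(\xi)$ be the orthogonal projection of $U_i^kU_j^lH(\xi)$ onto $E_N(\xi)^\perp$. It is continuous near $\xi_0$, and $c(\xi_0)\ne0$.

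Give a word the weight $|\alpha|\triangleq p+2(k_1+\dots+k_p)$, and define
\[
I_\alpha(\tau)\triangleq\int_{T-\tau<t_1<\dots<t_p<T}(T-t_1)^{k_1}\cdots(T-t_p)^{k_p}\circ\diff W_{t_1}^{j_1}\cdots\circ\diff W_{t_p}^{j_p}.
\]
By Brownian scaling, the joint law of the variables $\tau^{-|\alpha|/2}I_\alpha(\tau)$ does not depend on $\tau$. Let $(I_\alpha)$ be these variables for one fixed $\tau$. The Stratonovich--Taylor expansion of \eqref{eq:Xi} \cite[Chapter 5]{KP}, localized near $\xi_0$, gives
\[
Y-H(\xi)=\sum_{|\alpha|\le2N+2}U_\alpha H(\xi)\,I_\alpha(\tau)+O_{\PP}(\tau^{N+3/2}),
\]
uniformly for $\xi$ near $\xi_0$.

Suppose that the distance to the Gaussian laws tends to zero along a sequence $(\tau,\xi)\to(0,\xi_0)$. Put
\[
a_\alpha\triangleq\tau^{|\alpha|/2}c(\xi)^\top U_\alpha H(\xi),\qquad\rho\triangleq\max_{|\alpha|\le2N+2}|a_\alpha| .
\]
A word of length one in this range has $U_\alpha H\in E_N$, so $a_\alpha=0$. The word $((i,k),(j,l))$ shows that $\rho\ge\|c(\xi)\|^2\tau^{N+1}$. Along a subsequence, the ratios $a_\alpha/\rho$ converge to numbers $\bar a_\alpha$, not all zero. Then $c(\xi)^\top(Y-H(\xi))/\rho$ converges in law to $\eta=\sum\bar a_\alpha I_\alpha$. Affine maps do not increase the total variation distance. So the law of $\eta$ is a weak limit of Gaussian laws, and is itself Gaussian.

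Let $p\ge2$ be the greatest length of a word with $\bar a_\alpha\ne0$. The highest chaos component of $\eta$ is the corresponding combination of iterated It\^o integrals of length $p$. It is nonzero, because different index sequences $(j_1,\dots,j_p)$ give orthogonal integrals and distinct monomials are linearly independent on the simplex. This contradicts Fact 3.

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

We combine a Gaussian rotation, used for polynomial anticoncentration by Kane \cite{Kane}, with the classical argument for the weak-type bound on conjugate functions \cite{Katznelson}.

Let $z'$ be an independent copy of $z$, and let $\varphi(\theta)\triangleq q(z\cos\theta+z'\sin\theta)$. This is a positive trigonometric polynomial of degree at most $N$. By the Fej\'er--Riesz theorem, it is a constant multiple of $\prod_{j\le N'}|e^{\mathrm i\theta}-a_j|^2$, with $N'\le N$ and $|a_j|>1$. The function
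\[
\Upsilon(\omega)\triangleq\sum_j\frac{a_j+\omega}{a_j-\omega}
\]
is holomorphic near the closed unit disc and has nonnegative real part on it. It satisfies $\Upsilon(0)=N'$ and $\operatorname{Im}\Upsilon(e^{\mathrm i\theta})=\varphi'(\theta)/\varphi(\theta)$. Moreover,
\[
\operatorname{Re}\frac{\Upsilon}{\Upsilon+\lambda}
=\frac{|\Upsilon|^2+\lambda\operatorname{Re}\Upsilon}{|\Upsilon|^2+\lambda^2+2\lambda\operatorname{Re}\Upsilon}
\ge\frac{\min\{|\Upsilon|,\lambda\}^2}{2\lambda^2}.
\]
The left-hand side is harmonic, so its mean over the circle is $N'/(N'+\lambda)\le N/\lambda$. Hence the mean of $\min\{|\varphi'/\varphi|,\lambda\}^2$ over $\theta$ is at most $2N\lambda$.

For each $\theta$, the rotated vector and its derivative are independent standard Gaussian vectors. So $\varphi'(\theta)/\varphi(\theta)$ has the law of $\chi\,\|\nabla\ln q(z)\|$, with $\chi\sim\mathcal N(0,1)$ independent of $z$. Therefore
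\[
2N\lambda\ge\E\big[\min\{\chi^2,1\}\big]\;\E\big[\min\{\|\nabla\ln q(z)\|,\lambda\}^2\big].
\]
The first factor equals $1-\sqrt{2/(\pi e)}>1/2$, which proves the lemma.

\end{document}
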